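# Polynomial-Time Decoding of Gain-Dithered Modulo ADCs Near the Rate-Distortion Limit at High Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modulo analog-to-digital converter keeps the least significant bits of each sample and leaves the rest to a digital decoder. For oversampled Gaussian inputs, Ordentlich, Tabak, Hanumolu, Singer and Wornell showed that linear prediction approaches the rate-distortion function up to a rate backoff. That backoff grows with the length of the input, and the distortion bound is conditioned on the absence of overload. We show that if the gain of the converter is slightly dithered, a list decoder removes both restrictions. For any fixed number of output levels, including two, the backoff tends to zero as the oversampling ratio $L$ grows. The distortion bound is unconditional and holds at all times after a start-up period, and the expected work per sample is polynomial in $L$. The same holds for a fixed array of converters observing a fixed frequency-flat mixture of bandlimited sources. There the rate approaches the cut-set bound, with no integer-forcing loss.

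## I. Introduction

Oversampling lets an analog-to-digital converter (ADC) trade resolution for speed. A converter that runs at $L$ times the Nyquist rate and emits $R$ bits per sample spends $LR$ bits per Nyquist interval. For a flat-spectrum Gaussian input of variance $\sigma^2$, its mean squared error (MSE) $D$ is therefore at least $\sigma^2 2^{-2LR}$. One would like to approach this bound with a simple analog front end and a tractable decoder.

The modulo ADC is such a front end. It amplifies a sample, rounds it, and outputs the result modulo $M=2^R$. Ordentlich *et al.* [1, Sec. III] unwrap this output by linear prediction. For all bandlimited Gaussian inputs of variance at most $\sigma^2$, they obtain

$$R=\frac1{2L}\log\frac{\sigma^2}{D}+\delta,\qquad \delta=\frac12\log\Big(\frac23\ln\frac{2N}{\epsilon}\Big).\tag{1}$$

Here $\epsilon$ bounds the probability of an unwrapping error, or overload, among $N$ samples, and $D$ is essentially the MSE conditioned on no overload. For parallel converters, their decoder also pays an integer-forcing loss [1, Sec. VI].

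The backoff $\delta$ multiplies the distortion by $2^{2L\delta}$. It is about $1.67$ bits in the experiments of [1], which rules out one-bit conversion, and it diverges with $N$. It arises because the decoder commits to each sample as soon as it arrives. Postponing decisions helps, but a naive search must then consider exponentially many hypotheses. We show that only a bounded number of them survive on average, at any fixed distance from the rate-distortion limit.

### A. Our Contributions

We change the converter in one respect: its gain is multiplied by i.i.d. factors in $[1,1+\delta]$ that are known to the decoder. It remains memoryless and uses no feedback. Throughout, $M\ge2$ is fixed and $L$ is large.

*1) Efficient Decoding with Vanishing Backoff:* We give a sliding-window decoder that attains unconditional MSE $D$ whenever

$$R\ge\frac1{2L}\log\Big(1+\frac{\sigma^2}{D}\Big)+\delta .$$

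Here $\delta\in(0,1/2]$ is arbitrary, provided that $L$ exceeds a fixed power of $1/\delta$. The bound holds at all times after a start-up period, for Gaussian and for bounded deterministic bandlimited inputs. We may let $\delta\to0$ while the delay and the expected work per sample remain polynomial in $L$. Thus a one-bit converter attains the optimal exponent, $D=\sigma^22^{-2L(1-o(1))}$, with expected polynomial-time decoding.

*2) A Bound on the Number of Unwrappings:* The decoder tracks unwrappings that are consistent with a bandlimited waveform. We prove that their expected number is bounded independently of $L$. This is the main technical step.

*3) Parallel Modulo ADCs:* Both results hold for $K$ converters that observe a fixed frequency-flat mixture of bandlimited sources with arbitrary known powers. The rate is within $\delta+O(1/L)$ of a lower bound that applies to all separate encoders.

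These results do not cover small $L$ or frequency-selective mixtures. Our constants are far too large for a practical design.

### B. Related Work

Modulo quantization with sequence decoding goes back to Ericson and Ramamoorthy [2]. The closest work is [1], which builds on integer-forcing source coding [3]. From [1] we take the architecture, the idea of starting with a slowly increasing gain, and the flat-spectrum prediction filter that underlies Lemma 2. Weiss *et al.* [4] made the decoders of [1] blind by adapting the gain, and they too keep a margin against overload. Uniqueness and stability of recovery from modulo samples are studied in [5]–[7]. Those works do not determine the optimal exponent at a fixed number of bits.

Boufounos [8] obtained exponential accuracy for one-bit periodic quantization of random projections of a finite-dimensional vector, without an efficient decoder. The use of a randomized modulo quantizer as a hash, analyzed by a union bound over a net, comes from that work. In finite dimensions, tractable decoding has been obtained with a hierarchy of step sizes [9] or with adaptive thresholds [10].

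For bounded bandlimited functions, one-bit $\Sigma\Delta$ modulation attains error $O(2^{-cL})$ with $c\approx0.102$ [11]. That is a worst-case guarantee with linear decoding. Our root-mean-square error $2^{-(1-o(1))L}$ is averaged over dithers.

Our decoder combines consistent reconstruction [12] with a tree search. The expected work of sequential decoding generally diverges at a cutoff rate that falls short of the Shannon limit [13]. Here the two thresholds coincide as $L\to\infty$.

### C. Organization

Section II gives the input model and some estimates for bandlimited functions. Section III describes the system and states the main theorem. Section IV bounds the number of consistent unwrappings. Section V proves the theorem and the matching lower bound, and Section VI concludes.

## II. Preliminaries on Bandlimited Inputs

Time is measured in sampling periods, $\log$ is to base $2$, and $\operatorname{sinc}t=(\sin t)/t$.

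### A. Input Model and Rate Benchmark

A *unit source* is a real signal bandlimited to $[-\pi/L,\pi/L]$ that is either a zero-mean stationary Gaussian process of variance at most $1$, or a deterministic function bounded by $1$. Fix $\mathbf H\in\mathbb R^{K\times r}$. The inputs to the $K$ converters are the coordinates of

$$\mathbf X(t)=\mathbf F\,\mathbf S(t),\qquad \mathbf F=\mathbf H\operatorname{diag}(\sigma_1,\dots,\sigma_r),$$

where $\sigma_j>0$ and $S_1,\dots,S_r$ are unit sources, not necessarily independent. In-band sensor noise can be included among the sources. We write $X^k_n$ for input $k$ at time $n$.

Let $\boldsymbol\Lambda=\mathbf I+\mathbf F\mathbf F^T/D$. Let $\boldsymbol\Lambda_P$ be its principal submatrix on the index set $P$, with $\det\boldsymbol\Lambda_\emptyset=1$. Define

$$R^\star(D)=\max_{\emptyset\ne T\subseteq\{1,\dots,K\}}\frac1{2L|T|}\log\frac{\det\boldsymbol\Lambda}{\det\boldsymbol\Lambda_{T^c}}.\tag{2}$$

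For a single input of variance $\sigma^2$, this is $\frac1{2L}\log(1+\sigma^2/D)$. The term $T=\{1,\dots,K\}$ is the Berger–Tung benchmark of [1, Sec. II-B], divided by $L$.

Below, $C$ denotes positive constants that depend only on $M$ and $\mathbf H$ and may change between occurrences. By scaling we take $D=1$. Until Section V-B we assume

$$0<\delta\le\tfrac12,\qquad L\ge\delta^{-C_0},\qquad R\ge R^\star(D)+\delta.\tag{3}$$

The constant $C_0$ is chosen last, so inequalities such as $L^C\le2^{\delta L/6}$ are available.

Put $\bar\nu=2^{KRL}$. By (3), $\det\boldsymbol\Lambda\le\bar\nu^2$. All eigenvalues of $\boldsymbol\Lambda$ are at least $1$, so also $\Lambda_{kk}\le\bar\nu^2$.

**Lemma 1.** Let $\mathbf f_1,\dots,\mathbf f_K$ be the rows of $\mathbf F$. For $k\notin P$, let $\nu_{k|P}=(\det\boldsymbol\Lambda_{P\cup\{k\}}/\det\boldsymbol\Lambda_P)^{1/2}$. Then $1\le\nu_{k|P}\le\bar\nu$, and there are coefficients $|\gamma_j|\le C$ with

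$$\Big\|\mathbf f_k-\sum_{j\in P}\gamma_j\mathbf f_j\Big\|_2\le\nu_{k|P}.$$

**Proof.** The matrix $\boldsymbol\Lambda$ is the Gram matrix of the rows of $[\mathbf F\ \mathbf I]$. Hence $\nu_{k|P}$ is the distance from row $k$ to the span of the rows in $P$, and it lies in $[1,\sqrt{\Lambda_{kk}}]$. Let $\gamma$ be the least-squares coefficient vector. Discarding the identity block gives the norm inequality.

By Cramer's rule and the Cauchy–Binet formula, the least-squares solution of a full-rank system is a convex combination of the exact solutions of its nonsingular square subsystems [14]. Here a subsystem is a choice of $|P|$ columns of $[\mathbf F\ \mathbf I]$. Its solution is unaffected by rescaling columns, so it depends only on $[\mathbf H\ \mathbf I]$. ∎

### B. Prediction and Interpolation from Bounded Samples

Let $\mathcal B(\omega_0,B)$ be the set of real functions $f(t)=\int e^{\mathrm i\omega t}d\mu(\omega)$, where $\mu$ is a complex measure on $[-\omega_0,\omega_0]$ of total variation at most $B$. When two such functions are multiplied, their bandwidths add and their bounds $B$ multiply.

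Bernstein's inequality states that $\|g'\|_\infty\le\omega_0\|g\|_\infty$ for bounded $g$ of bandwidth $\omega_0$. Every real number is within $1/2$ of an integer, so

$$\|g\|_\infty\le2\sup_{j\in\mathbb Z}|g(j)|\qquad\text{if }\omega_0\le1.\tag{4}$$

**Lemma 2.** Let $f\in\mathcal B(\omega_0,B)$ with $0<\omega_0\le1/2$ and $B\ge1$, and put $\lambda=(\omega_0/\pi)\ln B$. Suppose that $|f|\le1$ at all negative integers. Then

$$|f(j)|\le(10+3\lambda)\exp\big(\lambda+2\sqrt{(2\lambda+3)j}\big),\qquad j=0,1,2,\dots\tag{5}$$

Moreover, there is an absolute constant $C_*$ such that $|f(t)|\le2$ for all real $t\le-C_*(1+\lambda)^3$.

**Proof.** For $|z|<1$, define

$$\varphi(z)=\sum_{l\ge1}\frac{2\sin l\omega_0}{\pi l}z^l,\qquad Q(z)=1-2z\cos\omega_0+z^2,$$

and let $h(z)=Q(z)B^{-\varphi(z)}=\sum_{l\ge0}h_lz^l$. The factor $B^{-\varphi}$ is the whitening filter of a two-level spectrum, as in [1, Prop. 4]. The factor $Q$ makes the coefficients summable.

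The function $\omega_0/\pi+\operatorname{Re}\varphi$ is the Poisson integral of the indicator of $[-\omega_0,\omega_0]$. Hence $|B^{-\varphi}|\le e^\lambda$ in the disk, with radial limit $e^\lambda/B$ inside that arc. Also $\varphi'=2\sin\omega_0/(\pi Q)$, so

$$|h'|=\Big|Q'-\tfrac2\pi\sin\omega_0\ln B\Big|\,|B^{-\varphi}|\le(4+2\lambda)e^\lambda .$$

Parseval's identity and the Cauchy–Schwarz inequality give

$$\sum_{l\ge1}|h_l|\le\frac\pi{\sqrt6}(4+2\lambda)e^\lambda\le(6+3\lambda)e^\lambda .$$

In particular, $h$ is continuous on the closed disk, and $|h|\le4e^\lambda/B$ on the arc. For every integer $j$, therefore,

$$\Big|\sum_{l\ge0}h_lf(j-l)\Big|=\Big|\int e^{\mathrm i\omega j}h(e^{-\mathrm i\omega})\,d\mu(\omega)\Big|\le4e^\lambda .$$

It follows that $v_j=\sum_{l=0}^jh_lf(j-l)$ satisfies $|v_j|\le b:=(10+3\lambda)e^\lambda$ for all $j\ge0$.

Now $\sum_{j\ge0}f(j)z^j=h(z)^{-1}\sum_{j\ge0}v_jz^j$. On the circle $|z|=y/(1+y)$, where $y>0$, we have $|1/Q|\le(1+y)^2$ and $|\varphi|\le2\omega_0y/\pi$. Cauchy's estimate gives

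$$|f(j)|\le b\,(1+1/y)^j(1+y)^3e^{2\lambda y}\le b\,e^{j/y+(2\lambda+3)y}.$$

Taking the infimum over $y$ proves (5).

For the second claim we use a multiplier of Ingham's type [15],

$$u(t)=\prod_{l\ge1}\operatorname{sinc}\frac{t}{6l^{3/2}}\in\mathcal B(\tfrac12,1).$$

The factors with $l\le(|t|/12)^{2/3}$ have modulus at most $1/2$, so $|u(t)|\le2\cdot2^{-(|t|/12)^{2/3}}$.

Fix $t\le-C_*(1+\lambda)^3$, where $C_*\ge1$. For an integer $j\ge0$, put $y=j-t$. By (5),

$$\ln(2|f(j)|)\le7\sqrt{(1+\lambda)y}\le7C_*^{-1/6}y^{2/3}.$$

For large $C_*$, the function $g=f\cdot u(\cdot-t)$ is thus bounded by $1$ at all integers. Its bandwidth is at most $1$, so (4) gives $|f(t)|=|g(t)|\le2$. ∎

We need a version of Lemma 2 for finite windows. Set

$$p=\lceil L\rceil^3,\quad W=p^2,\quad m=\lceil3KRL\rceil,\quad\beta=\frac{2m}p,\quad\theta=\frac\pi L+2\beta .$$

Then $\theta+\beta\le4/L$. The taper $w(t)=\operatorname{sinc}^m(2t/p)$ belongs to $\mathcal B(\beta,1)$, and it satisfies $w(0)=1$ and $|w(t)|\le(p/(2|t|))^m$. A *grid of step $J$* is a coset of $J\mathbb Z$ in $\mathbb Z$.

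**Lemma 3.** Let $1\le\nu\le\bar\nu$ and $f\in\mathcal B(\theta,\nu2^{2\delta L/3})$, and put $c(\nu)=\frac1L\log\nu+\frac34\delta$. Let $n$ be an integer and $\Gamma$ a grid of step $J\le L/8$. The following statements hold, as do their time reversals.

(a) If $n\in\Gamma$ and $|f|\le1$ on $\Gamma\cap[n-p,n)$, then $|f(n)|\le CJ2^{c(\nu)J}$.

(b) If $|f|\le1$ on $\Gamma\cap[n-p,n+\ell_J]$, then $|f(n)|\le2$. Here $\ell_J=C_1J^4$, for a suitable integer $C_1=C_1(M,\mathbf H)$.

(c) If $|f|\le1$ at all but at most $L^{3/2}$ integers of $[n-p,n+p]$, then $|f(n)|\le L^{C\sqrt L}$.

**Proof.** Put $B=\nu2^{2\delta L/3}\le2^m$ and $g=f\cdot w(\cdot-n)\in\mathcal B(\theta+\beta,B)$. Then $g(n)=f(n)$ and $|g|\le|f|$, and $|g(t)|\le1$ whenever $|t-n|\ge p$.

Measure time in units of $J$. Then $g$ has bandwidth $J(\theta+\beta)\le1/2$, and the parameter $\lambda$ of Lemma 2 satisfies

$$\frac\lambda{\ln2}=J\Big(\frac1L+\frac{3\beta}\pi\Big)\log B\le Jc(\nu)\le CJ,$$

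because $\beta m\le C/L\le\delta/12$. For (a), place the origin at $n$ and use (5) with $j=0$. For (b), place it at the first point of $\Gamma$ beyond $n+\ell_J$ and use the second claim of Lemma 2.

For (c), take $J=\lfloor L/8\rfloor$. Among the $J-1$ grids of this step that avoid $n$, some grid contains $b\le9\sqrt L$ exceptional points $t_1,\dots,t_b$. The function $g(t)\prod_j\sin((t-t_j)/p)$ has bandwidth at most $1/J$ and is bounded by $1$ on that grid. By (4), it is bounded by $2$ everywhere. At $t=n$ each sine has modulus at least $1/(2p)$, so $|f(n)|\le2(2p)^b$. ∎

The lag $\ell_J$ does not depend on $L$, even though $f$ may be exponentially large in $L$. This is what will keep the list bounded.

## III. Oversampled Modulo ADCs with List Decoding

***Analog-to-digital conversion:*** Let $U^k_n,V^k_n$ be i.i.d. uniform on $[0,1)$, independent of the sources and known to the decoder. Define

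$$\alpha=2^{\delta L/2},\qquad\bar\alpha_n=\min\{\alpha,\bar\nu^{-2}2^{n/W}\},\qquad\alpha^k_n=\bar\alpha_n(1+\delta V^k_n).$$

At time $n\ge1$, converter $k$ outputs

$$Y^k_n=\lfloor\alpha^k_nX^k_n+U^k_n\rfloor\bmod M.$$

The nominal gain $\bar\alpha_n$ equals $\alpha$ for all $n\ge L^8-W$.

***Consistency test:*** Let $L'=\pi/(\pi/L+\beta)$ and $\psi(t)=\operatorname{sinc}(\pi t/L')\,w(t)\in\mathcal B(\theta,1)$. The *model waveforms* at time $n$ are

$$\mathbf x(t)=\mathbf F\sum_{|j|\le W}\mathbf a_j\,\psi(t-n-jL'),\qquad\|\mathbf a_j\|_\infty\le L^4.\tag{6}$$

A *candidate* at time $n\ge W$ is an integer array $\mathbf q=(q^k_i)$, indexed by $1\le k\le K$ and $n-W<i\le n$, with $q^k_i\equiv Y^k_i\pmod M$. Put $\zeta=1/W$. The candidate is *accepted* if some model waveform satisfies

$$q^k_i-\zeta\le\alpha^k_ix_k(i)+U^k_i\le q^k_i+1+\zeta\qquad\text{for all }k,i.\tag{7}$$

This is a linear program in the $\mathbf a_j$. The decoder runs it with coefficients rounded to $O(L)$ bits, so that the middle of (7) changes by at most $\zeta/2$. Thus a waveform that fits with slack $\zeta/2$ forces acceptance. Conversely, every accepted candidate has a *witness* that fits with slack $2\zeta$. The required values of $\mathbf F$ and $\psi$ do not depend on $n$ and are tabulated in advance.

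***Inputs:*** The last $W$ outputs, gains and dithers of each converter, and the list $\mathcal L_{n-1}$ if $n>W$.

***Outputs:*** The list $\mathcal L_n$ and the estimates $\hat X^k_{n-p}$.

***Algorithm:***

1. If $n=W$, there is at most one candidate with every $q^k_i\in\{\lfloor U^k_i-\frac12\rfloor,\lfloor U^k_i+\frac12\rfloor\}$. Put it in $\mathcal L_W$ if it exists and is accepted.
2. If $n>W$, take each member of $\mathcal L_{n-1}$ and delete its oldest column. By linear programming, find the range of each $\alpha^k_nx_k(n)+U^k_n$ subject to (7) for $i<n$. Test all new columns compatible with these ranges. Let $\mathcal L_n$ be the set of accepted extensions.
3. If $\mathcal L_n$ is empty, *rebuild* it by testing all candidates whose entries are bounded by $\bar\nu^2$.
4. Output $\hat X^k_{n-p}=(q^k_{n-p}-U^k_{n-p})/\alpha^k_{n-p}$, where $\mathbf q$ is the first member of $\mathcal L_n$. If the list is still empty, output $0$.

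**Theorem 1.** Fix an integer $M=2^R\ge2$ and a matrix $\mathbf H$. There is a constant $C_0=C_0(M,\mathbf H)$ with the following property. Suppose that $0<\delta\le1/2$, $L\ge\delta^{-C_0}$ and

$$R\ge R^\star(D)+\delta .$$

Then, for every choice of unit sources:

1. $\mathbb E(X^k_n-\hat X^k_n)^2\le D$ for all $k$ and all $n\ge L^8$.
2. $\mathbb E|\mathcal L_n|\le2^{\delta^{-C_0}}$ for all $n\ge W$.
3. For every $N$, the expected number of bit operations up to time $N$ is at most $N\,2^{\delta^{-C_0}}L^{C_0}$.

The expectations are over the sources and the dithers, with no conditioning. The decoding delay is $\lceil L\rceil^3$ samples.

**Remark 1.** For large $L$ we may take $\delta=(\log L)^{-1/C_0}$. The backoff then vanishes, and the expected work per sample is at most $L^{C_0+1}$.

## IV. The Number of Consistent Unwrappings

We study the scaled difference between a witness and the true input. Let $\mathcal D$ be the set of functions $\mathbf d=\mathbf F\mathbf z$ with all $z_j\in\mathcal B(\theta,\alpha L^{11})$. It contains the difference of any two model waveforms, multiplied by any nominal gain. For $\mathbf d\in\mathcal D$, Lemma 1 gives

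$$d_k-\sum_{j\in P}\gamma_jd_j\in\mathcal B\big(\theta,\sqrt r\,\nu_{k|P}\,\alpha L^{11}\big)\subseteq\mathcal B\big(\theta,\nu_{k|P}2^{2\delta L/3}/W\big).\tag{8}$$

So Lemma 3 applies to such a function, or to a difference of two of them, after multiplication by any positive number up to $W$ or $W/2$, respectively. Taking $P=\emptyset$ covers $d_k$ itself.

A *site* is a pair $(k,i)$ with $1\le k\le K$ and $1\le i\le W$. Let $Z^k_i$ be uniform on $[0,1)$. Let $G^k_i$ be uniform on $[b_i,(1+\delta)b_i]$, where the $b_i\in[1,2]$ are deterministic. All these variables are independent. We say that $\mathbf d$ *supports* the integer array $\boldsymbol\kappa$ if

$$Z^k_i+G^k_id_k(i)-M\kappa^k_i\in[-3\zeta,1+3\zeta]\qquad\text{at every site}.$$

Let $N_{\mathbf d}(u)$ be the number of sites with $|d_k(i)|>u$.

**Proposition 1.** The expected number of arrays supported by members of $\mathcal D$ is at most $2^{\delta^{-C}}$. The probability that some $\mathbf d\in\mathcal D$ with $N_{\mathbf d}(1)\ge L^{3/2}$ supports an array is at most $2^{-\delta L^{3/2}/200}$.

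The idea is that a site where $\mathbf d$ is large costs about $R-\delta/4$ bits to describe, but is consistent with probability only about $2^{-R}$. The proof must keep all other description costs small and independent of $L$.

**Proof.** Put $\tau_0=\delta/10$ and $\tau_1=M/(\delta\tau_0)$. Since $G^k_i\le3$, an array supported by $\mathbf d$ vanishes wherever $|d_k(i)|\le\tau_0$. Functions with $N_{\mathbf d}(\tau_0)=0$ therefore support only the zero array, and we set them aside.

*Step 1: Choosing a threshold.* For each remaining $\mathbf d$, choose $\tau\in\{\tau_0,\tau_0/2,\tau_0/4,\dots\}$ to maximize $\tau^{40}N_{\mathbf d}(\tau)$. Put

$$s=N_{\mathbf d}(\tau),\qquad s_1=N_{\mathbf d}(\tau_1)\le s,\qquad\eta=\tau/64 .$$

Comparing with the thresholds $\eta/2$ and $\tau_0$ gives

$$N_{\mathbf d}(\eta/2)\le Cs,\qquad\tau\ge\tau_0s^{-1/40},\qquad\tau s\ge\tau_0N_{\mathbf d}(1).\tag{9}$$

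Since $s\le KW$, we have $\eta\ge3/W=3\zeta$. In particular, (8) permits all the rescalings by $\eta$ below. Call $(\tau,s,s_1)$ the *type* of $\mathbf d$.

*Step 2: Locating the large values.* We claim that every site with $|d_k(i)|>\eta$ lies in the first or the last $Cs^6$ columns.

Let $J'=N_{\mathbf d}(\eta/2)+1\le Cs$. If $J'>L/8$, then $W\le Cs^6$ and the claim is trivial. Otherwise, some grid of step $J'$ meets no site at which $|d_k(i)|>\eta/2$. Every column has at least $p$ columns on one of its sides. So Lemma 3(b), applied to $2d_k/\eta$, gives $|d_k(i)|\le\eta$ for $\ell_{J'}<i\le W-\ell_{J'}$. This proves the claim.

*Step 3: Completing the ends.* Let $\ell\le W/3$, and prescribe $\boldsymbol\kappa$ on the columns $\ell<i\le W-\ell$. We claim that at most $2^{C\ell}$ supported arrays agree with this prescription.

Fill in the other columns one at a time, moving outward. Suppose that $\mathbf d$ and $\mathbf d'$ support arrays that agree on the $p$ columns before $i$. Then $|d_k-d'_k|\le1+6\zeta\le2$ on those columns. Lemma 3(a) with $J=1$ gives $|d_k(i)-d'_k(i)|\le C$, so $\kappa^k_i$ has at most $C$ possible values. The left end is symmetric, and the claim follows.

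Let $s_0=\delta^{-C_2}$, where $C_2$ is fixed in Step 6. By Step 2, every array supported by a function with $s\le s_0$ vanishes outside the first and last $Cs_0^6\le W/3$ columns. Hence there are at most $2^{Cs_0^6}$ such arrays in total.

*Step 4: Describing a function.* Fix a type with $s>s_0$, and put $J=\lceil s^{1/10}\rceil\le L/8$. We give each function of this type a label.

Let $n_k$ be the number of sites in row $k$ with $|d_k(i)|>\tau_1$. As in Edmonds' greedy algorithm [16], order the converters by nondecreasing $n_k$. Let $P(k)$ be the set of predecessors of $k$, and put $c_k=c(\nu_{k|P(k)})$.

Each set $T_u=\{k:n_k>u\}$ is a final segment of this order. Therefore

$$\prod_{k\in T_u}\nu_{k|P(k)}^2=\frac{\det\boldsymbol\Lambda}{\det\boldsymbol\Lambda_{T_u^c}},$$

and (3) gives $\sum_{k\in T_u}c_k\le(R-\delta/4)|T_u|$. Summing over $u=0,1,2,\dots$ yields

$$\sum_kn_kc_k\le(R-\delta/4)s_1.$$

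For a grid $\Gamma$ of step $J$, let $\mathcal A$ be the set of sites with $i\in\Gamma$ and $|d_k(i)|>\eta$. Let $\mathcal A_1\subseteq\mathcal A$ consist of those with $|d_k(i)|>\tau_1$. By (9), the average over the $J$ grids of

$$J\sum_{(k,i)\in\mathcal A_1}c_k+\sqrt J\,|\mathcal A|$$

is at most $(R-\delta/4)s_1+Cs/\sqrt J$. Choose a grid for which this quantity is at most its average. Then

$$J\sum_{(k,i)\in\mathcal A_1}c_k\le(R-\delta/4)s_1+Cs^{0.95},\qquad|\mathcal A|\le Cs^{0.95}.\tag{10}$$

The *label* of $\mathbf d$ consists of the order, $\Gamma$, $\mathcal A$, $\mathcal A_1$, and the integers $\lfloor d_k(i)/\eta\rfloor$ for $(k,i)\in\mathcal A$. By Step 2 and (10), the first four items have at most $2^{Cs^{0.95}\log s}$ possible values. Fix them.

Split the window into $p$ blocks of $p$ consecutive columns. Call the first block that contains at most $|\mathcal A|/p$ sites of $\mathcal A$ the *seed*. Read the integers converter by converter, in the chosen order. For each converter, start with the seed, then move right from it, and then move left from it. There are three cases.

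- A site in the seed has at most $2^{CL}$ possible values. All such sites together have at most $2^{CL|\mathcal A|/p}\le2^{|\mathcal A|}$.
- A site of $\mathcal A\setminus\mathcal A_1$ has at most $2\tau_1/\eta+2\le s$ possible values, by (9) and $s>s_0$.
- A site $(k,i)\in\mathcal A_1$ outside the seed has at most $CJ2^{c_kJ}$ possible values, given the integers already read.

To check the last case, suppose that $i$ is to the right of the seed. Take $\mathbf d,\mathbf d'$ that agree on everything read so far. They differ by at most $2\eta$ at all grid sites of the converters in $P(k)$, and at those of converter $k$ in $[i-p,i)$. Hence the function

$$f=(d_k-d_k')-\sum_{j\in P(k)}\gamma_j(d_j-d_j')$$

is bounded by $C\eta$ on $\Gamma\cap[i-p,i)$. By (8) and Lemma 3(a), $|f(i)|\le C\eta J2^{c_kJ}$. Since the $\gamma_j$ are bounded, a bound of the same form holds for $|d_k(i)-d'_k(i)|$, as required.

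Multiplying these counts and using (10), the number of labels of this type is at most

$$2^{(R-\delta/4)s_1+Cs^{0.95}\log s}.\tag{11}$$

*Step 5: Testing a label.* Types and labels do not depend on $G$ or $Z$. For each label, fix a representative $\bar{\mathbf d}$ of the given type. Any $\mathbf d$ with that type and label differs from $\bar{\mathbf d}$ by at most $2\eta$ at the grid sites. By Lemma 3(b), it differs by at most $4\eta$ on the columns $\ell_J<i\le W-\ell_J$.

Suppose that $\mathbf d$ supports $\boldsymbol\kappa$. Since $12\eta+3\zeta\le\tau/4$, on those columns we have

$$Z^k_i+G^k_i\bar d_k(i)-M\kappa^k_i\in[-\tau/4,1+\tau/4].\tag{12}$$

This interval is shorter than $M$, so (12) determines $\kappa^k_i$. By Step 3, the label accounts for at most $2^{C\ell_J}$ arrays. It accounts for none unless (12) has an integer solution at each of these sites.

We bound the probability of this at one site. Write $v=\bar d_k(i)$ and drop the indices. We use the fact that an $M$-periodic set with one interval of length $a$ per period fills a fraction at most $a(1/M+1/y)$ of any interval of length $y$.

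First suppose that $|v|>\tau$. We claim that $Gv$ is at distance at least $\tau/2$ from $M\mathbb Z$ with probability at least $1/2$. If $|v|\le1/2$, this is certain, because $\tau<|Gv|\le3/2$. Otherwise $Gv$ is uniform on an interval of length at least $\delta/2$, and the claim fails with probability at most $\tau(1/2+2/\delta)<1/2$.

At such a distance, the interval $[Gv,Gv+1)$ meets the forbidden set $(1+\tau/4,M-\tau/4)+M\mathbb Z$ in measure at least $\tau/4$. Hence (12) is solvable with probability at most $1-\tau/8\le e^{-\tau/8}$.

Next suppose that $|v|>\tau_1$. Given $Z$, the variable $Z+Gv$ is uniform on an interval of length at least $M/\tau_0$. The probability is then at most

$$\frac{(1+\tau/2)(1+\tau_0)}M\le2^{-(R-\delta/4)}e^{-\tau/8},$$

because $\frac{13}8\tau_0\le\frac\delta4\ln2$.

The sites are independent, and at most $2K\ell_J$ of them have been omitted. So the label passes all its tests with probability at most

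$$2^{-(R-\delta/4)s_1-\tau s/8+C\ell_J}.\tag{13}$$

*Step 6: Summing over types.* Combine (11) and (13), and recall that $\ell_J\le Cs^{0.4}$. The expected number of arrays supported by functions of the given type is at most

$$2^{-\tau s/8+Cs^{0.95}\log s}\le s^{-4}\,2^{-\tau s/20}.\tag{14}$$

The last inequality holds for all $s>s_0$ when $C_2$ is large, since $\tau s\ge\tau_0s^{0.975}$ by (9).

For each $s>s_0$ there are at most $s^2$ types, so the bounds (14) sum to at most $1$. Together with Step 3, this proves the first assertion.

If $N_{\mathbf d}(1)\ge L^{3/2}$, then $s>s_0$, and (9) gives $\tau s\ge\delta L^{3/2}/10$. Summing (14) over these types and applying Markov's inequality proves the second assertion. ∎

## V. Rate, Distortion and Complexity

### A. Performance of the List Decoder

**Proof of Theorem 1.** Every unit source has the expansion

$$S(t)=\sum_{j\in\mathbb Z}S(n+jL')\,\psi(t-n-jL').\tag{15}$$

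For a bounded source, this is the sampling theorem for the square-integrable function $u\mapsto S(u)w(t-u)$, whose bandwidth is at most $\pi/L'$. For a Gaussian source, apply it to the exponentials in the spectral representation. Since $\sum_j|\psi(t-n-jL')|<\infty$, (15) then holds almost surely for each $t$.

Call the time $n$ *regular* if $\|\mathbf S(n+jL')\|_\infty\le L^4\max\{1,|j|/W\}$ for all $j$. By the Gaussian tail bound,

$$\Pr(n\text{ is not regular})\le CWe^{-L^8/2}.\tag{16}$$

*The true candidate.* Let $n$ be regular. Keeping the terms $|j|\le W$ of (15) gives a model waveform $\mathbf x^0$. For $|j|>W$ and $i$ in the window, we have $|i-n-jL'|\ge|j|$, and so $|\psi(i-n-jL')|\le2^{-m}|j|^{-m/2}$. Therefore

$$\alpha^k_i\,|X^k_i-x^0_k(i)|\le C\alpha\bar\nu2^{-m}\le\zeta/2.\tag{17}$$

Hence the true candidate $\mathbf q^*$, with entries $\lfloor\alpha^k_iX^k_i+U^k_i\rfloor$, is accepted.

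*List size.* Condition on the sources, and let $n$ be regular. Let $Z^k_i$ be the fractional part of $\alpha^k_iX^k_i+U^k_i$, and put $G^k_i=\alpha^k_i/\bar\alpha_{n-W+1}$. Given the gains, the $Z^k_i$ are i.i.d. uniform. The nominal gain changes by a factor of at most $2$ within a window. After a time shift, $G$ and $Z$ therefore have the law assumed in Section IV.

Let $\mathbf q$ be accepted, with witness $\mathbf x$. By (17),

$$\mathbf d=\bar\alpha_{n-W+1}(\mathbf x-\mathbf x^0)\in\mathcal D\quad\text{supports}\quad(\mathbf q-\mathbf q^*)/M.\tag{18}$$

Proposition 1 thus bounds the expected number of all accepted candidates by $2^{\delta^{-C}}$.

At any time, regular or not, (6) and (7) bound the entries of an accepted candidate by $\alpha\bar\nu L^C\le\bar\nu^2$. There are at most $2^{CL^7}$ such arrays. By (16), irregular times add at most $1$ to $\mathbb E|\mathcal L_n|$. This proves claim 2.

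*Distortion.* Let $i=n-p\ge L^8$, so that the nominal gain is $\alpha$ throughout the window. Let $\mathcal E$ be the event that $n$ is irregular or that the event in the second part of Proposition 1 occurs. Then $\Pr(\mathcal E)\le2^{1-\delta L^{3/2}/200}$.

Outside $\mathcal E$, the list is nonempty after step 3 of the algorithm. The function (18) associated with its first member has $N_{\mathbf d}(1)<L^{3/2}$. By Lemma 3(c),

$$|\hat X^k_i-X^k_i|\le\frac{|d_k(i)|+3}\alpha\le\frac{L^{C\sqrt L}+3}{2^{\delta L/2}}\le\frac12 .$$

We always have $|\hat X^k_i|\le\bar\nu^2+1$, and $\mathbb E(X^k_i)^4\le C\bar\nu^4$. By the Cauchy–Schwarz inequality, $\mathcal E$ contributes at most $C\bar\nu^4\Pr(\mathcal E)^{1/2}\le1/2$ to the MSE. The total is less than $1=D$, which proves claim 1.

*Work.* Consider two waveforms that satisfy the constraints in step 2 of the algorithm. Their difference, multiplied by $\bar\alpha_{n-W+1}$, is at most $2$ at the integers of $[n-p,n)$. By Lemma 3(a) with $J=1$, each computed range has length at most $C$. So each list member requires at most $C$ linear programs.

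These programs have bit size polynomial in $L$, and rational linear programs can be solved in time polynomial in their bit size [17]. Including the removal of duplicates by sorting, steps 1, 2 and 4 cost at most $L^C(1+|\mathcal L_{n-1}|)$, where $\mathcal L_{W-1}=\emptyset$.

It remains to count rebuilds, each of which costs at most $2^{CL^7}$. If time $W$ is regular, then $|\alpha^k_iX^k_i|\le L^C/\bar\nu<1/2$ for $i\le W$, so step 1 finds the true candidate. A rebuild at a regular time also finds it. Once found, it stays on the list until the next irregular time.

So an irregular time precedes the first rebuild at a regular time, and one separates any two such rebuilds. The total number of rebuilds is therefore at most twice the number of irregular times. By (16), their expected cost up to time $N$ is at most $N$. This proves claim 3, once $C_0$ is taken large enough. ∎

### B. Comparison with the Information Theoretic Limit

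A standard cut-set argument shows that (2) is the right benchmark.

**Proposition 2.** Let the sources be independent, Gaussian and of unit variance, with flat spectra on $[-\pi/L,\pi/L]$. Consider any system in which encoder $k$ sees only input $k$ and emits $R$ bits per sample. Shared randomness independent of the sources is allowed. If the long-run MSE of every input is at most $D$, then $R\ge R^\star(D)-C/L$, where $C$ depends only on $\mathbf H$.

**Proof.** Take $D=1$ and fix a nonempty set $T$. Write $\mathbf X_T=\boldsymbol\Phi\mathbf X_{T^c}+\mathbf E$, where the process $\mathbf E$ is independent of $\mathbf X_{T^c}$ and has covariance $\boldsymbol\Sigma'$. We may regress on a maximal linearly independent set of the rows $\mathbf f_j$, $j\in T^c$. The argument of Lemma 1 then gives $\|\boldsymbol\Phi\|\le C$.

Reveal $\mathbf X_{T^c}$ to the decoder. It now recovers each principal component of $\mathbf E$, with MSE at most $K$, from a total of $|T|R$ bits per sample. These components are independent flat-spectrum Gaussian processes, with variances $\xi_j$ say. The Gaussian rate-distortion bound [18] gives

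$$2L|T|R\ge\sum_j\log\max\{1,\xi_j/K\}\ge\log\det(\mathbf I+\boldsymbol\Sigma')-|T|\log(1+K).$$

The ratio in (2) is the determinant of the Schur complement of $\boldsymbol\Lambda_{T^c}$ in $\boldsymbol\Lambda$. List the coordinates in $T$ first. In the positive semidefinite order, this complement is at most

$$[\mathbf I,-\boldsymbol\Phi]\,\boldsymbol\Lambda\,[\mathbf I,-\boldsymbol\Phi]^T=\boldsymbol\Sigma'+\mathbf I+\boldsymbol\Phi\boldsymbol\Phi^T\preceq C(\mathbf I+\boldsymbol\Sigma').$$

Taking determinants and maximizing over $T$ completes the proof. ∎

**Remark 2.** Theorem 1 cannot hold in general if all converters share one constant gain, as they do in [1]. Let all $K$ inputs equal the same flat-spectrum Gaussian process, of variance $\sigma^2$. Given the additive dithers, the $K$ outputs at one instant take at most $KM$ joint values. Every decoder then has unconditional MSE at least $\sigma^22^{-2L(R+\log K)}$. With dithered gains, Theorem 1 attains $\sigma^22^{-2L(KR-o(1))}$ in expected polynomial time.

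## VI. Conclusions and Outlook

For a fixed number of output levels and a fixed frequency-flat mixture, gain-dithered modulo ADCs approach the information theoretic rate limit as the oversampling ratio grows. They do so with an unconditional distortion guarantee, polynomial delay and expected polynomial work. Relative to [1], the price is a randomized gain and a decoder built on linear programs instead of linear filters.

Several questions remain. Our list-size bound is exponential in a large power of $1/\delta$, and we do not know the true dependence. Frequency-selective mixtures are not covered by the present argument. We also do not know whether a single converter with constant gain can be decoded efficiently at vanishing backoff.

## References

[1] O. Ordentlich, G. Tabak, P. K. Hanumolu, A. C. Singer, and G. W. Wornell, "A modulo-based architecture for analog-to-digital conversion," *IEEE J. Sel. Topics Signal Process.*, vol. 12, no. 5, 2018; arXiv:1806.08968.

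[2] T. Ericson and V. Ramamoorthy, "Modulo-PCM: A new source coding scheme," in *Proc. ICASSP*, 1979.

[3] O. Ordentlich and U. Erez, "Integer-forcing source coding," *IEEE Trans. Inf. Theory*, vol. 63, no. 2, 2017.

[4] A. Weiss, E. Huang, O. Ordentlich, and G. W. Wornell, "Blind modulo analog-to-digital conversion," arXiv:2108.08937, and "Blind modulo analog-to-digital conversion of vector processes," arXiv:2110.06183.

[5] A. Bhandari, F. Krahmer, and R. Raskar, "On unlimited sampling and reconstruction," arXiv:1905.03901.

[6] E. Romanov and O. Ordentlich, "Above the Nyquist rate, modulo folding does not hurt," *IEEE Signal Process. Lett.*, vol. 26, no. 8, 2019.

[7] J. L. Romero and I. Shafkulovska, "Stability in unlimited sampling," arXiv:2603.24425.

[8] P. T. Boufounos, "Universal rate-efficient scalar quantization," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, 2012.

[9] P. T. Boufounos, "Hierarchical distributed scalar quantization," in *Proc. SampTA*, 2011.

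[10] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," arXiv:1407.8246.

[11] P. Deift, C. S. Güntürk, and F. Krahmer, "An optimal family of exponentially accurate one-bit Sigma-Delta quantization schemes," arXiv:1001.5079.

[12] N. T. Thao and M. Vetterli, "Deterministic analysis of oversampled A/D conversion and decoding improvement based on consistent estimates," *IEEE Trans. Signal Process.*, vol. 42, no. 3, 1994.

[13] E. Arıkan and N. Merhav, "Joint source-channel coding and guessing with application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 44, no. 5, 1998.

[14] A. Ben-Tal and M. Teboulle, "A geometric property of the least squares solution of linear equations," *Linear Algebra Appl.*, vol. 139, 1990.

[15] A. E. Ingham, "A note on Fourier transforms," *J. London Math. Soc.*, vol. 9, 1934.

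[16] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[17] L. G. Khachiyan, "A polynomial algorithm in linear programming," *Soviet Math. Dokl.*, vol. 20, 1979.

[18] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.
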